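# Understanding Greedy Reranking for Intrinsic Diversity: A Counting Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

Raman et al. [2014] rerank search results by greedily selecting pairs, each made of a document and a related query. They show that when documents and related queries may not repeat, and similarities lie in $[0,1]$, the greedy ranking attains at least a fraction $e^{-\beta(1-\lambda)}/2$ of the optimal value. Here $\beta>0$ and $\lambda\in[0,1]$ are the parameters of their objective. Their proof uses an auxiliary set function, an ordered form of submodularity, three matroid constraints, and a partition of the optimal solution. We prove the same guarantee from one inequality and one count, without invoking any outside result. The proof also shows that the top half of the greedy ranking, rounded up, already meets the bound. If arbitrary symmetric similarities in $[0,1]$ are allowed, no larger constant holds for all ranking lengths.

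## 1. INTRODUCTION

A search task is *intrinsically diverse* when the user wants to learn about several aspects of one topic. To support such tasks, Raman et al. [2013, 2014] label each result with a related query that names its aspect. Their objective rewards relevance and penalizes an aspect for resembling those ranked above it. The main theoretical result of Raman et al. [2014], their Theorem 6.2, is that the greedy algorithm for this objective has approximation factor $e^{-\beta(1-\lambda)}/2$.

A proof must handle two interactions between results. First, the value of a pair depends on the pairs above it. Second, selecting a pair rules out every other pair with the same document or aspect.

We handle each in one step. A change of context leaves a pair with at least a fraction $e^{-\beta(1-\lambda)}$ of its value. A greedy choice rules out at most two pairs of the optimal ranking. Together these facts show that greedy step $\lceil j/2\rceil$ earns at least $e^{-\beta(1-\lambda)}$ times the $j$th largest term of the optimum. Summing over $j$ gives the theorem.

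Section 3 defines the problem and states the results. The proofs are in Appendix A.

## 2. RELATED WORK

The two-for-one count is classical. It underlies the factor $1/2$ for greedy weighted matching [Avis 1983] and is a special case of the analysis of greedy algorithms on independence systems [Jenkyns 1976; Korte and Hausmann 1978]. For metric weights, Anshelevich and Sekar [2015] compare greedy and optimal matchings of different sizes. They charge blocked optimal edges, two apiece, to the heaviest greedy edges, which is close in spirit to our statement about the top half. These results concern fixed weights, whereas the weights here change as the ranking grows.

Greedy algorithms that make only approximately best choices have also been analyzed [Goundan and Schulz 2007; Călinescu et al. 2011]. One could view the reranker as such an algorithm for the fixed weights obtained by dropping the redundancy penalty. That reduction pays the factor $e^{-\beta(1-\lambda)}$ twice: once for the approximate choices, and again to restore the penalty. We compare actual gains directly and pay it once.

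Other work treats order-dependent ranking objectives. Kleinberg et al. [2022] prove a greedy factor of $1/2$ for their class of ordered-submodular functions under a length constraint, a setting without the conflicts between pairs that arise here. Liu et al. [2026] show that greedy ranking is exact for two novelty metrics when each document serves at most one intent. Their objectives differ from the one studied here.

*RELATION to Raman et al. [2014].* The objective, the algorithm, and the guarantee are theirs, and their Appendix C is the only earlier proof of the guarantee that we know. Our Eq. (3) is a term-by-term version of their Eq. (9). Their partition argument, adapted from Călinescu et al. [2011], also rests on a two-for-one count. The present article contributes the following. (1) It applies the bound on the penalty at the start of the proof, rather than at the end, which removes the machinery listed in Table I. (2) It obtains the guarantee from the first $\lceil n/2\rceil$ of the $n$ greedy steps. (3) It shows that the constant is sharp for general similarities in $[0,1]$.

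**Table I. Ingredients of the Two Proofs**

| Raman et al. [2014], Appendix C | This article, Appendix A.2 |
|---|---|
| Set function on (document, aspect, position) triples, with $2n$ positions | Not needed |
| Order-monotonicity and order-submodularity (Lemmas C.1 and C.2) | Not needed |
| Three matroid constraints and a partition of the optimum, justified by reference to another paper | The count $2(\lceil j/2\rceil-1)<j$ |
| Appending the optimum to the greedy solution and telescoping (Eqs. (6)–(8)) | One sum over $j$ |
| Bound on the penalty (Eq. (9)) | The same bound, for a single pair |

## 3. RERANKING WITH DOCUMENT–ASPECT PAIRS

### 3.1. The Ranking Objective

Fix a query $q$, a finite set $D$ of documents, and a finite set $Q$ of related queries, called *aspects*. A *ranking* of length $n$ is a sequence
$$y=((d_1,q_1),\dots,(d_n,q_n))$$
of pairs in $D\times Q$ in which no document and no aspect is repeated. These are the constraints of Raman et al. [2014, Appendix C.2]. We take $1\le n\le\min(|D|,|Q|)$, so that such rankings exist.

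Let $R(d\mid a)\ge0$ be the relevance of document $d$ to a query $a$. Let $g_1(a)$ be the similarity of aspect $a$ to $q$, and let $g_2(a,b)\in[0,1]$ be the similarity of aspects $a$ and $b$. Raman et al. use cosines of term-frequency vectors, which lie in $[0,1]$. We allow any real $g_1$ and any $g_2$ with values in $[0,1]$.

Fix $\beta>0$ and $\lambda\in[0,1]$. The *gain* of a pair $(d,a)$ placed below a set $S$ of aspects is
$$\Delta(d,a\mid S)=R(d\mid q)\,R(d\mid a)\,\exp\Big(\beta\lambda\, g_1(a)-\beta(1-\lambda)\max_{b\in S}g_2(a,b)\Big),\tag{1}$$
where the maximum over the empty set is $0$. The exponent follows the maximal marginal relevance criterion of Carbonell and Goldstein [1998]. The objective, Eq. (2) of Raman et al. [2014], is the total gain:
$$F(y)=\sum_{i=1}^{n}\Delta\big(d_i,q_i\mid\{q_1,\dots,q_{i-1}\}\big).\tag{2}$$

For completeness, we record their Theorem 6.1 in the ordered sense in which they prove it. Our proof of the guarantee does not use it. The symbol $\oplus$ denotes appending a pair.

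**THEOREM 3.1.** *Let $y$ and $y'$ be rankings such that every aspect of $y$ occurs in $y'$. If the pair $(d,a)$ can be appended to both, then*
$$F(y\oplus(d,a))-F(y)\;\ge\;F(y'\oplus(d,a))-F(y')\;\ge\;0.$$

See Appendix A.1 for the proof.

### 3.2. The Greedy Algorithm and Its Guarantee

Call a pair *available* if neither its document nor its aspect has been used so far.

> **ALGORITHM 1:** Greedy reranking
>
> 1. Start with the empty ranking $y$ and with $S=\emptyset$.
> 2. Repeat $n$ times: choose an available pair $(d,a)$ that maximizes $\Delta(d,a\mid S)$, append it to $y$, and add $a$ to $S$.
> 3. Return $y$.

The Greedy-DynRR procedure of Raman et al. implements this rule. For each unused aspect $a$, it finds the unused document maximizing $R(d\mid q)R(d\mid a)$, and it then takes the resulting pair of largest gain. Since the exponential factor in Eq. (1) does not depend on $d$, this pair has the largest gain among all available pairs.

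**THEOREM 3.2.** *In the setting of Section 3.1, let $y$ be the output of Algorithm 1, with ties broken arbitrarily, and let $y^{(k)}$ denote its first $k$ pairs. For every ranking $y^*$ of length $n$,*
$$F(y)\;\ge\;F\big(y^{(\lceil n/2\rceil)}\big)\;\ge\;\frac{e^{-\beta(1-\lambda)}}{2}\,F(y^*).$$

Taking $y^*$ to be optimal gives Theorem 6.2 of Raman et al. [2014]. See Appendix A.2 for the proof.

### 3.3. Can the Constant Be Improved?

The proof uses nothing about $g_2$ except its range. At that level of generality, the constant cannot be improved.

**THEOREM 3.3.** *Fix $\beta>0$, $\lambda\in[0,1]$, and $\varepsilon>0$. There are a length $n$ and an instance, with $g_2$ symmetric, $[0,1]$-valued, and equal to $1$ on the diagonal, on which Algorithm 1 attains less than $e^{-\beta(1-\lambda)}/2+\varepsilon$ times the optimal value.*

See Appendix A.3 for the construction. Its $g_2$ is not a cosine similarity.

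## 4. CONCLUSIONS

The guarantee for greedy reranking is the product of two elementary losses. The factor $e^{-\beta(1-\lambda)}$ bounds the effect of context on a single pair, and the factor $1/2$ arises because one choice can block two others. Submodularity is not needed for either. We leave open whether the geometry of cosine similarity gives a better constant when $\lambda<1$.

## APPENDIX

## A. DIMINISHING RETURNS, APPROXIMATION GUARANTEE & SHARPNESS

Throughout, $c=e^{-\beta(1-\lambda)}$.

### A.1. Proof of Theorem 3.1

PROOF. The two differences are $\Delta(d,a\mid S)$ and $\Delta(d,a\mid S')$, where $S\subseteq S'$ are the aspect sets of $y$ and $y'$. Both are nonnegative. Enlarging $S$ cannot decrease the maximum in Eq. (1), so it cannot increase the gain. ∎

### A.2. Proof of Theorem 3.2

PROOF. The maximum in Eq. (1) always lies in $[0,1]$. Hence, for every pair $(d,a)$ and any two sets $S,T$ of aspects,
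$$\Delta(d,a\mid S)\;\ge\;c\,\Delta(d,a\mid T).\tag{3}$$

Let $\delta_i\ge0$ be the gain of the pair chosen at greedy step $i$. Each pair of $y^*$ contributes one term to $F(y^*)$ in Eq. (2). Sort these $n$ numbers as $v_1\ge\dots\ge v_n$.

Fix $j\in\{1,\dots,n\}$ and let $i=\lceil j/2\rceil$. Before step $i$, the algorithm has used $i-1$ documents and $i-1$ aspects. Each of these occurs in at most one pair of $y^*$, so at most $2(i-1)<j$ pairs of $y^*$ are unavailable. One of the $j$ pairs contributing $v_1,\dots,v_j$ is therefore available, and by Eq. (3) its current gain is at least $c\,v_j$. The greedy choice is at least as good, so
$$\delta_{\lceil j/2\rceil}\;\ge\;c\,v_j.$$

Now sum over $j$. Each index $\lceil j/2\rceil$ occurs at most twice, so
$$c\,F(y^*)\;\le\;\sum_{j=1}^{n}\delta_{\lceil j/2\rceil}\;\le\;2\sum_{i=1}^{\lceil n/2\rceil}\delta_i\;=\;2F\big(y^{(\lceil n/2\rceil)}\big)\;\le\;2F(y).\qquad∎$$

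### A.3. Proof of Theorem 3.3

PROOF. We take $m\ge1$ copies of the three-edge path, the standard bad example for greedy matching, and add one aspect that resembles all the others.

Let $n=2m$ and $0<t<1$. The documents are $d_0$ and $x_i,z_i$, and the aspects are $h$ and $a_i,b_i$, for $1\le i\le m$. Set $g_1=0$ and $R(\cdot\mid q)=1$. The only nonzero relevances to aspects are
$$R(d_0\mid h)=1,\qquad R(x_i\mid a_i)=t,\qquad R(x_i\mid b_i)=R(z_i\mid a_i)=t^2.$$
Let $g_2(a,b)=1$ if $a=b$ or $h\in\{a,b\}$, and let $g_2(a,b)=0$ otherwise.

The algorithm first takes $(d_0,h)$, with gain $1$. Every later gain then carries the factor $c$, so it next takes the $m$ pairs $(x_i,a_i)$, with gain $ct$ each. After that, every available pair has gain $0$. Its total is $1+mct$.

The $2m$ pairs $(x_i,b_i)$ and $(z_i,a_i)$ form a ranking of value $2mt^2$. The ratio of the greedy value to the optimum is thus at most $(1+mct)/(2mt^2)$, which tends to $c/2$ as $m\to\infty$ and $t\to1$. ∎
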